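# How Fast Can a Normalized Network Reach Equilibrium? Tight Bounds on Schedules in the SDE Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lyu and Arora (2020) conjectured that SGD on a normalized network reaches equilibrium in $O(1/\lambda_e)$ steps, where the intrinsic learning rate $\lambda_e$ is the product of learning rate and weight decay. We determine how much a schedule can shorten this time in their SDE model. We assume nondegenerate noise, a connected nondegenerate manifold of global minimizers, and a fixed initialization whose loss lies strictly between the minimum and the next critical value. The target weight decay is fixed and the target learning rate tends to zero. Schedules are deterministic with bounded learning rate, and the run must stay in equilibrium once the target values take over.

(a) If weight decay may temporarily be raised by a factor $\Lambda$, the optimal time is $\Theta(\Lambda^{-2}\lambda_e^{-1}+\lambda_e^{-1/2})$. So no learning rate schedule beats the conjectured order, while scheduling weight decay gives a quadratic speed-up and no more. (b) When the noise has constant trace, we give explicit lower-bound constants for both terms as the tolerance vanishes. They are attained if $\Lambda=o(\lambda_e^{-1/4})$ or if the nonzero Hessian eigenvalues at the minimizers coincide. (c) The best $K$-phase Step Decay takes time $(1+o(1))\log^{(K)}(1/\lambda_e)/(4\lambda_e)$, where $\log^{(K)}$ is the $K$-fold iterated logarithm.

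## 1 Introduction

A normalized network is usually trained by SGD with a learning rate (LR) $\eta_t$ and a weight decay (WD) factor $\lambda_t$:
$$w_{t+1}=(1-\eta_t\lambda_t)w_t-\eta_t\nabla L(w_t;\mathcal B_t).$$
Li, Lyu and Arora (2020), henceforth LLA, observed that such a network settles into an equilibrium determined by $\lambda_e=\eta\lambda$. Their Fast Equilibrium Conjecture says that this takes $O(1/\lambda_e)$ steps, up to a logarithm of the initial scale.

In their account, performance depends only on the last equilibrium visited. The earlier part of a schedule serves to get there sooner, and their two-phase paradigm asks for the fastest way of doing so. Their Appendix D shows that one initial phase of large LR shortens the convergence of the norm. It leaves open how much better an arbitrary schedule can do.

**Our contributions.** We answer this question for the SDE in which the conjecture is stated. The setting, given in Section 3, has nondegenerate noise, a connected nondegenerate manifold of minimizers, a fixed initialization in its basin, and a small target LR. Among deterministic schedules with bounded LR, the optimal times are as follows.

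| Allowed schedules | Optimal time to equilibrium |
|---|---|
| Step Decay with $K$ phases | $(1+o(1))\log^{(K)}(1/\lambda_e)/(4\lambda_e)$ |
| Any LR schedule, fixed WD | $\Theta(\lambda_e^{-1})$ |
| WD at most $\Lambda$ times its target | $\Theta(\Lambda^{-2}\lambda_e^{-1}+\lambda_e^{-1/2})$ |
| Any LR and WD schedule | $\Theta(\lambda_e^{-1/2})$ |

1. The lower bounds hold even if only the training loss has to equilibrate. The upper bounds hold in total variation for the weight direction, and hence in function space (Theorems 5.1 and 5.3).
2. For noise of constant trace and vanishing tolerance, the best LR schedule takes time $1/\lambda_e$ with leading constant exactly $1$. We also find the constant of the second term when the nonzero Hessian eigenvalues coincide (Theorem 5.2).
3. For constant trace and non-isolated minimizers, the order $\Lambda^{-2}\lambda_e^{-1}$ remains necessary at small tolerance even if training starts at the equilibrium norm (Proposition 5.4).

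## 2 Related Works

**Fast Equilibrium.** Wang and Wang (2022) proved the conjecture within the basin of an isolated minimum. Li, Wang and Yu (2022) proved it for a connected manifold of minimizers, building on Katzenberger (1991) and Li, Wang and Arora (2022). Li, Wang and Wang (2024) removed several non-generic assumptions. These works obtain times of order $\tilde O(1/\lambda_e)$. We know of no earlier lower bound over all schedules, and of no schedule proved to equilibrate in $o(1/\lambda_e)$ steps. Our construction uses an insight of Li, Wang and Yu: the limiting motion along the manifold does not depend on $\lambda_e$. Unlike them, we treat only the SDE.

**Weight Decay Schedules.** The equilibrium norm depends on $\eta/\lambda$ (van Laarhoven, 2017). Defazio (2025) and Apte (2026) propose taking $\lambda_t\propto\eta_t$, for reasons other than mixing time. Our schedule follows this rule after its first stage. Li and Arora (2020) show that WD can be traded for an increasing LR; Section 5.3 explains why our separation is consistent with that.

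**Optimal Schedules.** The $1/t$ step size is classical in stochastic approximation (Chung, 1954). Recent work optimizes schedules for the final loss (Bordelon and Mori, 2026). Our objective is to reach a prescribed distribution and remain there. This is closer to engineered equilibration in physics (Martínez et al., 2016), where one controls the potential itself.

## 3 Preliminaries

**The SDE.** Let $L$ be a scale-invariant loss with gradient noise covariance $\Sigma$. Write $u_t=W_t/\|W_t\|$ for the direction, $h_t=\eta(t)/\|W_t\|^2$ for the effective LR, and $s(u)=\operatorname{Tr}\Sigma_u$. LLA's Theorem 5.1, with time-dependent hyper-parameters, reads
$$du=-h\big(\nabla L(u)\,dt+\Sigma_u^{1/2}dB\big)-\tfrac12h^2s(u)u\,dt,\qquad \tfrac{d}{dt}\|W\|^4=-4\eta\lambda\|W\|^4+2\eta^2s(u).\tag{1}$$
One unit of time corresponds to one SGD step.

**Assumptions.** We normalize $\min L=0$ and assume the following throughout.

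- **(A1)** $L$ and $\Sigma$ are smooth on the unit sphere of $\mathbb R^d$. Also $\Sigma_uu=0$, and $\Sigma_u$ is positive definite on $u^\perp$.
- **(A2)** The global minimizers on the sphere form a connected submanifold $\Gamma$ of positive codimension, possibly a point. For $p\in\Gamma$, the Hessian $H_p=\nabla^2L(p)$ is positive definite on the normal space of $\Gamma$ in the sphere.
- **(A3)** $0<L(W_0)<L_0$, where $L$ has no critical value in $(0,L_0]$.

Let $s_-$ and $s_+$ be the extreme values of $s$, and let $\kappa=s_+/s_-$. Let $\mu$ be the least nonzero eigenvalue of $H_p$ over $p\in\Gamma$.

**Schedules.** The target hyper-parameters are $(\eta_*,\lambda_*)$, and $\lambda_e=\eta_*\lambda_*$. We fix $W_0$ and $\lambda_*$ and let $\eta_*\to0$. A *schedule* is a pair of deterministic, bounded, piecewise continuous functions $\eta(t),\lambda(t)\ge0$ with $\eta(t)\le1$. It may depend on $\lambda_e$ and on the problem. The cap on $\eta$ prevents freezing the network by inflating its norm exponentially.

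Put $\alpha=\eta/\eta_*$, $\beta=\lambda/\lambda_*$, $\delta=\sqrt{2\lambda_e}$ and $z=2\lambda_*\|W\|^4/\eta_*$. Then
$$h=\frac{\alpha\delta}{\sqrt z},\qquad \dot z=4\lambda_e\alpha\big(\alpha s(u)-\beta z\big),\qquad z_0=\Theta(1/\lambda_e).\tag{2}$$
Let $z^\pm$ be the deterministic solutions from $z_0$ with $s_\pm$ in place of $s(u)$, and let $\bar h=\alpha\delta/\sqrt{z^-}$. By linearity,
$$z^-\le z\le z^+\le\kappa z^-,\qquad \bar h/\sqrt\kappa\le h\le\bar h.$$

**Equilibrium.** Other basins may exist, so we use the long horizon $T_{\max}=\lambda_e^{-2}$. Let $\pi$ be the law of $u_{T_{\max}}$ under the constant schedule $(\eta_*,\lambda_*)$. By Proposition A.5, $\pi$ is independent of $W_0$ up to $o(1)$ in total variation.

A schedule *$\epsilon$-equilibrates at time $T$* if it equals $(\eta_*,\lambda_*)$ from $T$ on and
$$d_{\rm TV}(\mathrm{Law}(u_t),\pi)\le\epsilon\qquad\text{for all }t\in[T,T_{\max}].$$
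It *$\epsilon$-equilibrates the loss* if this holds with both laws pushed forward by $L$. Equilibration in function space lies between these two notions. For $\Lambda\in[1,\infty]$, let $T_\epsilon(\Lambda)$ be the infimum of the $\epsilon$-equilibration times of schedules with $\lambda(t)\le\Lambda\lambda_*$.

## 4 Two Obstructions to Fast Equilibration

**The norm has a speed limit.** A larger LR strengthens weight decay, but it also injects noise that lengthens the weights. The best trade-off gives a bound that does not involve the LR.

**Lemma 4.1.** *On every sample path, $\frac{d}{dt}z^{-1}\le\lambda_e\beta^2/s(u)$. Likewise $\frac{d}{dt}(z^-)^{-1}\le\lambda_e\beta^2/s_-$.*

This follows from (2) and the inequality $4\alpha(\beta z-\alpha s)\le\beta^2z^2/s$.

**Recent noise cannot be removed.** At equilibrium the loss is of order $\delta$. The next lemma, proved in Appendix C, shows that such a loss is unlikely if much more than $\delta$ units of noise were injected recently. It allows arbitrarily large effective LRs and excursions out of the basin.

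**Lemma 4.2.** *There are constants $J\ge1$ and $\gamma>0$ with the following property. Take any schedule, times $t'\le t$ and $\ell>0$. Put $\tau=\int_{t'}^t\bar h$, $v=\int_{t'}^t\bar h^2$ and $\bar w=e^{J\tau}(\ell+v)$. If $\bar w\le1/(2J)$, then*
$$\Pr\big(L(u_t)\le\ell\mid\mathcal F_{t'}\big)\le e^{1+\gamma J\tau}\Big(\frac{\ell}{\ell+v}\Big)^{\gamma}\exp\Big(-\frac{L(u_{t'})}{J\bar w}\Big).$$

## 5 The Optimal Time to Equilibrium

### 5.1 Matching bounds

The two obstructions determine the optimal time. All proofs are in the appendices.

**Theorem 5.1.** *Assume (A1)–(A3) and fix $0<\epsilon<1/2$. There are $c,C>0$ such that, for all small $\lambda_e$ and all $\Lambda\in[1,\infty]$,*
$$c\Big(\frac1{\Lambda^2\lambda_e}+\frac1{\sqrt{\lambda_e}}\Big)\le T_\epsilon(\Lambda)\le C\Big(\frac1{\Lambda^2\lambda_e}+\frac1{\sqrt{\lambda_e}}\Big).$$
*The lower bound also holds for equilibrating the loss. For $\Lambda=1$, the upper bound is attained with constant WD.*

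LLA report that the trace of the noise is nearly constant in practice. When it is exactly constant, we can identify the leading constants. The noise may still be anisotropic and depend on position.

**Theorem 5.2.** *Assume (A1)–(A3) and $s(u)\equiv s$. For any $\Lambda=\Lambda(\lambda_e)\in[1,\infty]$, put*
$$T_*=\frac1{\Lambda^2\lambda_e}+\frac{\sqrt{2s}}{\mu\sqrt{\lambda_e}}.$$

1. *We have $\lim_{\epsilon\to0}\liminf_{\lambda_e\to0}T_\epsilon(\Lambda)/T_*\ge1$.*
2. *Suppose that $\Lambda=o(\lambda_e^{-1/4})$, or that all nonzero eigenvalues of all $H_p$ equal $\mu$. Then $\limsup_{\lambda_e\to0}T_\epsilon(\Lambda)/T_*\le1$ for every $\epsilon>0$.*

Next consider schedules with $\lambda\equiv\lambda_*$ whose LR is piecewise constant with at most $K$ pieces, the last being $\eta_*$. Let $T^{(K)}_\epsilon$ be their optimal time.

**Theorem 5.3.** *Assume (A1)–(A3), and fix $K\ge1$ and $0<\epsilon<1/2$. Then*
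$$T_\epsilon^{(K)}=(1+o(1))\frac{\log^{(K)}(1/\lambda_e)}{4\lambda_e}.$$
*The lower bound also holds for equilibrating the loss. The upper bound is attained with decreasing LRs.*

The case $K=1$ agrees with the time scale of Li, Wang and Yu (2022). Optimizing LLA's two-phase estimate for the norm gives order $\lambda_e^{-1}\log\log(1/\lambda_e)$, so the case $K=2$ shows that this order cannot be improved.

The first term of Theorem 5.1 does not arise only from a mismatched initial norm.

**Proposition 5.4.** *Assume (A1)–(A3), $s(u)\equiv s$ and $\dim\Gamma\ge1$. Rescale $W_0$ to the equilibrium norm, so that $z_0=s$. There are $\epsilon,c>0$ such that $T_\epsilon(\Lambda)\ge c/(\Lambda^2\lambda_e)$ for all $\Lambda$ and all small $\lambda_e$.*

### 5.2 A schedule that attains the bounds

If LR and WD share the multiplier $\alpha=\beta=k(t)/\delta$, then (2) becomes
$$h=k(t)/\sqrt z,\qquad \dot z=2k(t)^2\big(s(u)-z\big).\tag{3}$$
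The norm and the position along $\Gamma$ now move on the clock $\int k^2$, toward a limit that does not depend on $k$. The fluctuations normal to $\Gamma$ do depend on $k$, but they relax on the much faster clock $\int k$. We can therefore equilibrate the slow variables at a large $k$ and correct the fast ones afterwards.

Let $b=\min(\Lambda,\delta^{-3/4})$, $T_1=1/(b^2\lambda_e)$ and $n_0=\sqrt{T_1}$. The schedule has two parameters $S,S'\ge0$.

1. **Shrink.** Set $\beta=b$. Use $\eta\lambda=1/(2n_0)$ for time $n_0\log z_0$. Then use $\eta\lambda=1/(2x)$, where $x$ starts at $n_0$ and grows at unit speed. Stop when $z^+=s_+$.
2. **Mix.** Use (3) with $k=b\delta$ for time $ST_1$.
3. **Cool.** Use (3), increasing $1/k$ at rate $\mu/\sqrt{s_+}$ from $1/(b\delta)$ to $2/\delta$. Omit this stage if $b=1$.
4. **Hand over.** Switch to $(\eta_*,\lambda_*)$ and wait for time $S'/\delta$.

The only properties of the problem it uses are $\|W_0\|$, $s_+$ and $\mu$.

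### 5.3 What the bounds say about training

**How much can an early large LR help?** It can remove the logarithm paid by the constant schedule, and each extra phase of Step Decay iterates that logarithm once more. It cannot improve the order $1/\lambda_e$. For constant trace, an asymptotically optimal LR schedule follows $1/(2\lambda_*t)$ down to half the target and then doubles.

**How much can an early large WD help?** Raising WD by a factor $\Lambda$ gains a factor $\Lambda^2$, until $\Lambda$ reaches order $\lambda_e^{-1/4}$.

**Isn't WD equivalent to an LR schedule?** The equivalence of Li and Arora (2020) preserves the direction but changes the norm. An LR schedule can thus imitate our trajectory up to time $T$. It arrives with the wrong norm, so the target hyper-parameters then carry it out of equilibrium.

## 6 Conclusion and Open Questions

Under (A1)–(A3), the conjectured order $1/\lambda_e$ is the best that LR schedules can achieve in the SDE. With WD schedules the best order is $1/\sqrt{\lambda_e}$. We have not determined the exact constant of the second term for a general Hessian spectrum. Extensions to discrete SGD, to momentum, and to schedules that observe the trajectory also remain open.

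## Appendix A. A Criterion for Equilibrium

Limits are taken along arbitrary sequences with $\lambda_e\to0$. Schedules and times may vary along the sequence. Functions on the sphere are extended scale-invariantly. With $\mathcal Af=\frac12\operatorname{Tr}(\Sigma\nabla^2f)$, Itô's formula gives
$$df(u)=\big(-h\nabla f^\top\nabla L+h^2\mathcal Af\big)dt-h\nabla f^\top\Sigma^{1/2}dB.\tag{4}$$

Let $\mathcal D=\{L<L_0\}$, and let $\Phi(u)\in\Gamma$ be the limit of gradient flow from $u$. We use three known facts (Fenichel, 1979; Falconer, 1983; Li, Wang and Arora, 2022):

- $\Phi$ is smooth near $\overline{\mathcal D}$.
- $\partial\Phi\,\nabla L=0$.
- For $p\in\Gamma$, $\partial\Phi(p)$ is the orthogonal projection onto $T_p\Gamma$.

Write $p=\Phi(u)$ and $y=u-p$. On $\mathcal D$, the quantities $|y|^2$, $L$ and $|\nabla L|^2$ are comparable. Let $\Sigma_p^\parallel$ and $\Sigma_p^\perp$ be the tangent and normal blocks of $\Sigma_p$.

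Near $\Gamma$ we have $|\nabla L|^2\ge\frac32\mu L$. Hence, for a large constant $A$, the function $V=Le^{AL}$ satisfies $\nabla V^\top\nabla L\ge\frac32\mu V$ on all of $\mathcal D$.

**Lemma A.1 (Confinement).** *Let $t_1\le t_2\le T_{\max}$ and $L(u_{t_1})\le L_1$ for a fixed $L_1<L_0$. Suppose that $h\le\delta^{1/20}$ on $[t_1,t_2]$, or that $\int_{t_1}^{t_2}\bar h^2\to0$. Then the probability of leaving $\mathcal D$ during $[t_1,t_2]$ tends to zero.*

*Moreover, given deterministic bounds $h_1\le h\le h_2$, the function $f(t)=\mathbb E[V(u_t);\text{no exit by }t]$ satisfies $df\le(-\frac32\mu h_1f+Ch_2^2)\,dt$.*

*Proof.* For an integer $m\ge2$, the drift of $L^m$ in $\mathcal D$ is at most
$$-chL^m+C_mh^2L^{m-1}\le C'_m\min(h^{m+1},h^2).$$
For $m\ge80$ its integral is at most $o(1)$. By optional stopping, the exit probability is at most $(L_1/L_0)^m+o(1)$. Let $m\to\infty$. The second claim is (4) for $V$, since killing at the exit time only lowers $f$. ∎

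Under (3), in the clock $\sigma=\int k^2dt$ and before exit,
$$dp=z^{-1}\mathcal A\Phi(u)\,d\sigma-z^{-1/2}\partial\Phi(u)\Sigma_u^{1/2}dB_\sigma,\qquad dz=2(s(u)-z)\,d\sigma.\tag{5}$$
The *slow system* is (5) with $p$ in place of $u$. Its generator is $z^{-1}\mathcal G+2(s(p)-z)\partial_z$, where $\mathcal Gf=\mathcal A(f\circ\Phi)|_\Gamma$ is elliptic on $\Gamma$. Let $\mathcal P_\sigma$ be its semigroup on $\Gamma\times I$, where $I=[s_-,z_{\max}]$ and $z_{\max}\ge s_+$ is fixed. Li, Wang and Yu (2022) prove ergodicity of this limit in the analytic case. We include a proof of the form we need.

**Lemma A.2.** *There is a probability measure $\nu$, independent of $z_{\max}$, such that $\mathcal P_\sigma f\to\nu(f)$ uniformly as $\sigma\to\infty$, for every continuous $f$. Its first marginal has full support on $\Gamma$.*

*Proof.* This is immediate if $\Gamma$ is a point. Otherwise use the clock $dx=d\sigma/z$. In this clock $p$ is an autonomous $\mathcal G$-diffusion, and
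$$\frac{d}{dx}\frac1z=2-\frac{2s(p)}z.$$

*Equicontinuity.* Fix a small $\rho>0$. The $\mathcal G$-diffusion has a continuous transition density. So two copies started sufficiently close can be coupled, with probability at least $1-\rho$, to have the same $p$ for all $x\ge\rho$. On that event their values of $1/z$ differ by $O(\rho e^{-2s_-x})$. Their clocks $\sigma=\int z\,dx$ therefore differ by $O(\rho)$ forever. The expected oscillation of one copy over a $\sigma$-interval of length $O(\rho)$ is $O(\sqrt\rho)$. Hence the family $\{\mathcal P_\sigma f\}_{\sigma\ge1}$ is equicontinuous.

*Reachability.* Fix $p_0\in\Gamma$ and a neighborhood $O$ of $(p_0,s(p_0))$. By ellipticity and compactness, with probability bounded below, $p$ stays in a given small ball around $p_0$ for all $x\in[1,\sigma_0/s_-]$. For large $\sigma_0$ this brings $z$ close to $s(p_0)$ at slow time $\sigma_0$. Thus $\mathcal P_{\sigma_0}(\cdot,O)\ge c>0$.

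Run two independent copies until the first multiple of $\sigma_0$ at which both lie in $O$. This time has a geometric tail. Taking $O$ small and using equicontinuity shows that the oscillation of $\mathcal P_\sigma f$ tends to zero. Its maximum and minimum are monotone, so it converges to a constant $\nu(f)$. Reachability gives full support. Invariance of $\Gamma\times[s_-,s_+]$ gives independence of $z_{\max}$. ∎

To pass to total variation we freeze coefficients, an idea of Fournier and Printems (2010) and Debussche and Romito (2014). Let $N_\rho=\mathcal N(0,\rho^2\mathrm{Id})$, and let $\|\cdot\|$ denote the total variation norm on measures.

**Lemma A.3 (Smoothing).** *Let $X\in\mathbb R^q$ and $\chi\in[0,1]$ be random, and let $m=\mathbb E[\chi;X\in\cdot\,]$. Let $0<\rho\le1$ and $\Delta=\rho^{4/3}$. Suppose there are a $\sigma$-field $\mathcal F$, an $\mathcal F$-measurable $\tilde\chi\in[0,1]$ and a vector $\tilde X$ such that*

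- *$\mathbb E|\chi-\tilde\chi|\le C\sqrt\Delta$ and $\mathbb E|X-\tilde X|\le C\Delta$;*
- *given $\mathcal F$, on $\{\tilde\chi>0\}$, the vector $\tilde X$ is Gaussian with covariance at least $(\Delta/C)\,\mathrm{Id}$.*

*Then $\|m*N_\rho-m*N_{2\rho}\|\le C'\rho^{1/3}$, where $C'$ depends only on $C$ and $q$.*

*Proof.* For $|\phi|\le1$, the function $g=\phi*(N_\rho-N_{2\rho})$ is bounded by $2$ and is $O(1/\rho)$-Lipschitz. Its mean under the conditional Gaussian is $O(\rho/\sqrt\Delta)$. Hence $|\mathbb E\chi g(X)|=O(\sqrt\Delta+\Delta/\rho+\rho/\sqrt\Delta)=O(\rho^{1/3})$. ∎

For a window $[t',t]$, put $(p',z')=(p_{t'},z_{t'})$ and
$$\xi=\delta^{-1/2}\Big(\frac{u}{\langle u,p'\rangle}-p'\Big),\qquad \tau(r)=\int_r^tk,\qquad F_r=e^{-\tau(r)H_{p'}/\sqrt{z'}}.$$
For bounded $\xi$, Taylor expansion gives $p=p'+O(\sqrt\delta)$ and $y/\sqrt\delta=\xi^\perp+O(\sqrt\delta)$.

**Lemma A.4 (Linearization).** *Fix $M$. Suppose (3) holds on $[t',t]$, with $z'\in I$, $\int k\le M$, $\int k^2\le M\delta$ and $|y_{t'}|\le M\sqrt\delta$. Given $\mathcal F_{t'}$, the vector $\xi_t$ is within $o(1)$ in probability of a Gaussian with mean $F_{t'}\xi_{t'}$ and covariance*
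$$\frac1{\delta z'}\int_{t'}^tk(r)^2F_r\Sigma_{p'}F_r\,dr.\tag{6}$$
*If also $k\ge\delta/M$ and $\int k^2\ge\delta$, the two laws are $o(1)$ apart in total variation. Both statements are uniform over the data.*

*Proof.* On the window, $z=z'+O(\delta)$. While $|\xi|\le R$, formula (4) gives
$$d\xi=-h\big(H_{p'}\xi+O(\sqrt\delta)\big)dt+O(h^2/\sqrt\delta)\,dt-\frac h{\sqrt\delta}\big(\Sigma_{p'}^{1/2}+O(\sqrt\delta)\big)dB.$$
The integrated errors are $O(\sqrt\delta)$ in $L^2$, including the error from replacing $z$ by $z'$. Grönwall's inequality compares $\xi$ with the linear solution until exit from the ball. The linear solution has a tight supremum, so letting $R\to\infty$ proves the first claim.

For the second, use the clock $\int k^2/\delta$. Modify the coefficients outside $|\xi|\le R$ so that they are bounded, Lipschitz in $(\xi,z)$, and uniformly elliptic in $\xi$. The drift is bounded because $k\ge\delta/M$. Freezing the diffusion coefficient over the last $\Delta$ units verifies Lemma A.3 with $\chi=1$, for every $\rho\le1$.

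Summing over dyadic scales, the modified law is within $O_R(\rho^{1/3})$ of its convolution with $N_\rho$. The same is true of the Gaussian, whose covariance is bounded below. At fixed $\rho$, closeness in probability gives closeness of the convolutions in total variation. Let $\delta\to0$, then $\rho\to0$, then $R\to\infty$. ∎

If $s$ is constant, then $h$ is deterministic under every schedule. The direction is then also described by (3), with $k=h\sqrt s$ and an auxiliary variable $z\equiv s$. We use this representation whenever the trace is constant.

**Regular runs.** Put $c_0=\mu/\sqrt{z_{\max}}$. A sequence of runs observed at times $t\le T_{\max}$ is *regular* if the following hold.

- $h\le\delta^{1/20}$ on $[0,t]$.
- On some interval $[t_0,t]$, equation (3) holds with $z\in I$, and $k$ is piecewise smooth with only upward jumps.
- On that interval, $k\ge\delta/3$, $\dot k\ge-c_0k^2$, $k(t)=\delta$ and $\int_{t_0}^tk^2\to\infty$.

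Put $\theta(r)=\delta^{-1}\int_r^tk^2$. Integrating $\dot k\ge-c_0k^2$ gives $k\le\delta(1+c_0\theta)$ and $k\le\delta e^{c_0\tau}$. The latter implies $1+c_0\theta\le e^{c_0\tau}$. Hence
$$k(r)\le\delta(1+c_0\theta(r)),\qquad \|F_r\text{ on the normal space}\|\le\frac1{1+c_0\theta(r)}.\tag{7}$$

Let $C_t(p',z')$ be the normal block of (6) with the integral taken over $[t_0,t]$, and let
$$C_*(p,z)=z^{-1/2}\int_0^\infty e^{-xH_p}\Sigma^\perp_pe^{-xH_p}\,dx.$$
This is the value for $k\equiv\delta$ on an infinite interval. By (7), times with $\theta>M$ contribute $O(1/M)$ to $C_t$. Therefore
$$C_t\to C_*\text{ uniformly if }k=\delta\text{ on }[t-S'/\delta,\,t]\text{ and }S'\to\infty.\tag{8}$$

Let $\Pi_M$ be the law of the direction of $P+\sqrt\delta\,\zeta$. Here $(P,Z)\sim\nu$ and, given $(P,Z)$, the vector $\zeta$ is a centered Gaussian in $\mathbb R^d$ with covariance
$$MZ^{-1}\Sigma_P^\parallel+C_*(P,Z)+PP^\top.\tag{9}$$

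**Proposition A.5.** *For regular runs with $C_t\to C_*$ uniformly on $\Gamma\times I$,*
$$\lim_{M\to\infty}\limsup_{\lambda_e\to0}d_{\rm TV}(\mathrm{Law}(u_t),\Pi_M)=0.$$
*Consequently $d_{\rm TV}(\mathrm{Law}(u_t),\pi)\to0$.*

*Proof.* By Lemma A.1, exit from $\mathcal D$ has probability $o(1)$. After an exit, set $y=0$ and continue $(p,z)$ by the slow system. If the exit precedes $t_0$, restart from any state at $t_0$.

Lemma A.1 also gives $d(f/k)\le k(-\frac12c_0f/k+C)\,dt$. Initially $f/k=O(1/\delta)$, and $\int k^2\ge1$ implies $\int k\ge c\delta^{-1/20}$. Hence
$$\mathbb E|y_r|^2\le Ck(r)\qquad\text{whenever }\textstyle\int_{t_0}^rk^2\ge1.\tag{10}$$
Fix $M\ge2$ and define $t'$ by $\theta(t')=M$.

*Step 1: weak convergence at $t'$.* Consider a $\sigma$-interval of fixed length ending at $t'$. By (10), the coefficients of (5) differ from those of the slow system by $o(1)$ in $L^2$. By Grönwall's inequality, so do the solutions from the same starting point. Letting the length grow and applying Lemma A.2 gives $(p',z')\Rightarrow\nu$.

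*Step 2: convergence at scale $\sqrt\delta$.* We claim that
$$\mathbb E\Psi(p',z')-\nu(\Psi)\to0\tag{11}$$
uniformly over $|\Psi|\le1$ that are $O(\delta^{-1/2})$-Lipschitz in $p$ and $O(1)$-Lipschitz in $z$. If $\Gamma$ is a point, this is Step 1. Otherwise let $\psi:\Gamma\to\mathbb R^{\dim\Gamma}$ be smooth and restrict to a chart on an open set $O$. Let $\chi:\Gamma\times I\to[0,1]$ be Lipschitz with compact support in $O\times I$, and put
$$m_\delta=\mathbb E[\chi(p',z');\ \psi(p')\in\cdot\,].$$
Step 1 gives a weak limit $m$, which is the same expression under $\nu$.

For $\Delta\in[\delta,1]$, (7) and (10) give $\mathbb E|y|^2\le C_M\Delta$ on the last $\Delta$ units of $\sigma$-time before $t'$. On this interval, drop the drift of $\psi(p)$. Freeze $\chi$ and the diffusion coefficient at the starting value of $(p,z)$, with $u=p$. The coefficient changes by $O(\sqrt\Delta)$ in $L^2$, so the endpoint changes by $O(\Delta)$. Thus Lemma A.3 applies for $\delta^{3/4}\le\rho\le1$.

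Choose a dyadic $\rho_\delta\in[\delta^{3/4},2\delta^{3/4}]$. For each fixed dyadic $\rho$,
$$\|m_\delta*N_{\rho_\delta}-m_\delta*N_\rho\|\le C\rho^{1/3},\qquad \|m_\delta*N_\rho-m*N_\rho\|\to0.$$
So $m_\delta*N_{\rho_\delta}$ is Cauchy in total variation, and it converges to its weak limit $m$. Convolution with $N_{\rho_\delta}$ changes an $O(\delta^{-1/2})$-Lipschitz function by only $O(\delta^{1/4})$. This proves (11) for $\chi(p,z)\Psi(p,z_1)$ with any fixed $z_1$. A partition of unity with narrow supports in $z$ gives (11) in general.

*Step 3: the last window.* By (10), $y_{t'}/\sqrt\delta$ is tight. Also $\int_{t'}^tk\le3M$. So the total variation form of Lemma A.4 applies outside an event of arbitrarily small probability. By (7) and (10), its Gaussian has the following properties, with constants independent of $M$.

- The mean has expected norm $O(M^{-1/2})+o(1)$, since $\xi_{t'}$ is normal to $\Gamma$ up to $o(1)$.
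- The tangent block of the covariance is $M\Sigma^\parallel_{p'}/z'$.
- The normal block is $C_*(p',z')+O(1/M)+o(1)$.
- The mixed block is $O\big(\int_0^M(1+c_0\theta)^{-1}d\theta\big)=O(\log M)$.

Rescale the tangent coordinates by $M^{-1/2}$. It follows that this Gaussian is within $O(M^{-1/2}\log M)+o(1)$, in expected total variation, of the projection $\zeta^\circ$ of $\zeta$ onto $p'^\perp$. Here $\zeta$ has covariance (9) at $(p',z')$.

The $\xi$-coordinate of $p'+\sqrt\delta\zeta$ is $\zeta^\circ/(1+\sqrt\delta\langle\zeta,p'\rangle)$. The denominator is independent of the numerator and tends to $1$, so it has an $o(1)$ effect in total variation.

For measurable $|\phi|\le1$ on the sphere, put $\Psi(p,z)=\mathbb E\phi(p+\sqrt\delta\zeta)$, with covariance (9) at $(p,z)$. We have shown that
$$|\mathbb E\phi(u_t)-\mathbb E\Psi(p',z')|\le CM^{-1/2}\log M+o(1).$$
The covariance (9) is smooth and positive definite, so $\Psi$ satisfies the Lipschitz conditions of (11). Since $\nu(\Psi)=\Pi_M(\phi)$, the first claim follows.

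Finally, the constant schedule observed at $T_{\max}$ is regular, with $t_0=T_{\max}/2$ and $z_{\max}=s_++1$. It satisfies (8). The triangle inequality gives the second claim. ∎

In particular, under $\pi$,
$$(p,\ y/\sqrt\delta)\Rightarrow(P,Y),\qquad L/\delta\Rightarrow\tfrac12Y^\top H_PY,\tag{12}$$
where $Y\sim\mathcal N(0,C_*(P,Z))$ given $(P,Z)\sim\nu$. The last limit is almost surely positive and finite.

## Appendix B. Proofs of the Upper Bounds

**The shrinking stage.** With $a=\eta\lambda$ and $\beta=b$, equation (2) reads
$$\dot z=4a(T_1as-z),\qquad h^2=2T_1a^2/z.$$
Note that $2\delta^{-1/2}\le T_1\le1/\lambda_e$. The inequality $z\ge T_1as_-$ holds initially, and it persists because $a$ is nonincreasing. Thus $h^2\le1/(n_0s_-)=O(\delta^{1/4})$.

The first part of the stage lasts $o(T_1)$ and ends with $z^+=n_0s_+/2+O(1)$. In the second part $\frac{d}{dx}(x^2z^+)=T_1s_+$, so
$$x^2z^+=T_1s_+(x-x_0),\qquad x_0=n_0/2+O(1).\tag{13}$$
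The stage therefore ends at time $(1+o(1))T_1$, with $z\in[s_-,s_+]$. Equation (3) keeps $z$ in this interval, and the later stages have $h=O(\delta^{1/4})$. Throughout, $\eta=o(1)$ and $\beta\le\Lambda$. The cooling stage lasts at most
$$T_2=\frac{2\sqrt{s_+}}{\mu\delta}=\frac{\sqrt{2s_+}}{\mu\sqrt{\lambda_e}}.$$
Also $T_1\le1/(\Lambda^2\lambda_e)+o(1/\delta)$.

**Proof of the upper bound in Theorem 5.1.** Take $S=S'$. The schedule has length $O((1+S)(T_1+1/\delta))$. If no constant $C$ worked, there would be a sequence with $\lambda_e\to0$ and $S\to\infty$ along which the distance to $\pi$ exceeds $\epsilon$ at some time $t\le T_{\max}$ after the schedule ends.

These runs are regular, with $t_0$ the start of stage 2 and $z_{\max}=s_+$. They satisfy (8). This contradicts Proposition A.5. When $\Lambda=1$, the schedule has $\beta\equiv1$. ∎

**Proof of Theorem 5.2(2).** Take $S=0$. By (13), in the second part of stage 1,
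$$k^2=sh^2=\frac1{2(x-x_0)}.$$
So $\dot k=-k^3\ge-c_0k^2$ and $\int k^2=\frac12\log(T_1/n_0)+O(1)\to\infty$. The stage ends with $k=(1+o(1))b\delta/2$, and $k$ then jumps upward. Hence the runs are regular, with $z_{\max}=s$, at all times after the switch to the target values.

If $\Lambda=o(\lambda_e^{-1/4})$, then $\delta T_1\to\infty$. Choose $S'\to\infty$ with $S'/\delta=o(T_1)$, and apply (8) and Proposition A.5.

Now suppose all nonzero eigenvalues equal $\mu$. By the previous case and a subsequence argument, we may assume $b\to\infty$. Take $S'=0$ and put $h_*=\delta/\sqrt s$. Here $\delta C_t=v(t)\Sigma^\perp$ and $\delta C_*=\frac{h_*}{2\mu}\Sigma^\perp$, where
$$\dot v=-2\mu hv+h^2,\qquad v(t_0)=0.$$
Since $\dot h\ge-\mu h^2$ and $h$ only jumps upward, we have $v\le h/\mu$. So $v/h^2=o(1/\delta)$ at the start of cooling.

During cooling $\frac d{dt}h^{-1}=\mu$, which gives $\frac d{dt}(v/h^2)=1$. Cooling lasts $(2+o(1))/(\mu h_*)$ and ends at $h=h_*/2$. Hence it ends with $v=(1+o(1))h_*/(2\mu)$. This relation persists under $h=h_*$. So $C_t\to C_*$ at all later times, and Proposition A.5 applies. ∎

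**Proof of the upper bound in Theorem 5.3.** Put $l_0=z_0$ and $l_j=\log l_{j-1}$. In phase $j<K$, use $\alpha=l_j$ for time $1/(4\lambda_e)$. This phase maps $z^+$ to at most $z^+/l_{j-1}+s_+l_j$. By induction it ends with $z^+=O(l_j)$.

After time $l_K/(4\lambda_e)$ in the last phase, $z^+=O(1)$. Throughout, $z\ge s_-$ and $h=O(\delta l_1)$. After a further time $\sqrt{l_K}/\lambda_e$, the runs are regular and satisfy (8). Apply Proposition A.5, and note that $l_K\sim\log^{(K)}(1/\lambda_e)$. ∎

## Appendix C. Proofs of the Lower Bounds

Lemma 4.2 uses a Gaussian barrier of a kind that is standard for controlled diffusions. See Gurel-Gurevich, Peres and Zeitouni (2014) for related anti-concentration bounds for martingales.

**Proof of Lemma 4.2.** We have $L\ge0$, and $\mathcal AL>0$ on $\Gamma$. So for a large $J$, on the whole sphere,
$$|\nabla L|^2\le JL,\qquad \nabla L^\top\Sigma\nabla L\le JL,\qquad \mathcal AL\ge J^{-1}-JL.$$
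Put $\gamma=1/(\kappa J^2)$. Solve $\dot w=-\bar h^2-J\bar hw$ backward from $w(t)=\ell$. Then $w\le\bar w$ on $[t',t]$, and $w(t')\ge\ell+v$.

Let $\phi=w^{-\gamma}\exp(-L(u)/(Jw))$. By (4), the drift of $\phi$ divided by $\phi$ is at most
$$\gamma J\bar h+\frac1w\Big(\gamma\bar h^2-\frac{h^2}{J^2}\Big)+\frac Lw(h-\bar h)+\frac{L}{Jw^2}\Big(Jwh^2+\frac{h^2}2-\bar h^2\Big).$$
The last three terms are nonpositive, since $\bar h^2/\kappa\le h^2\le\bar h^2$ and $Jw\le1/2$. Hence $\mathbb E[\phi_t\mid\mathcal F_{t'}]\le e^{\gamma J\tau}\phi_{t'}$. On $\{L(u_t)\le\ell\}$ we have $\phi_t\ge\ell^{-\gamma}/e$. Markov's inequality completes the proof. ∎

**Lemma C.1.** *Suppose a sequence of schedules $\epsilon$-equilibrates the loss at times $T\le T_{\max}$, with $\epsilon<1/2$. For each fixed $M>0$ there is eventually a time $t'\in[0,T]$ with*
$$\int_{t'}^T\bar h=M,\qquad\int_{t'}^T\bar h^2=O(\delta).$$
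*In particular $T\ge c/\delta$. If $L(u_T)/\delta$ is tight, then so is $L(u_{t'})/\delta$.*

*Proof.* By (12), there is a constant $x$ such that eventually $\Pr(L(u_T)\le x\delta)\ge1/4$. Move $t'$ backward from $T$ until one of the following first occurs:
$$\textstyle\int_{t'}^T\bar h=M,\qquad\int_{t'}^T\bar h^2=R\delta,\qquad t'=0.$$
Apply Lemma 4.2 with $\ell=x\delta$. In the second case the probability is at most $C_M(x/R)^\gamma$, which is below $1/4$ for a large constant $R$. In the third case it tends to zero, because $L(u_0)>0$ and $\bar w=O(\delta)$. So the first case occurs, and Cauchy–Schwarz gives $T\ge M^2/(R\delta)$.

For the last claim, Lemma 4.2 gives, for any fixed $x$ and $x'$,
$$\Pr(L(u_{t'})>x'\delta)\le\Pr(L(u_T)>x\delta)+C_Me^{-x'/(C_M(x+R))}.$$
Choose $x$ large, and then $x'$ large. ∎

**Lemma C.2.** *Consider a sequence of schedules and times $T\le T_{\max}/2$.*

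1. *If they $\epsilon$-equilibrate the loss at $T$ for a fixed $\epsilon<1/2$, then $z_T^-=O(1)$.*
2. *If $s$ is constant and they $\epsilon$-equilibrate at $T$ with $\epsilon\to0$, then $z_T\le s+o(1)$.*

*Proof.* Since $\eta\le1$, equation (1) gives $z_T=O(\lambda_e^{-3})$. After $T$, the function $z^-$ relaxes to $s_-$ at rate $4\lambda_e$. So if $z^-_T$ exceeds a fixed level above $s_-$, it reaches that level at a time $t_1=T+O(\lambda_e^{-1}\log(1/\lambda_e))$.

(1) Suppose $z_T^-\to\infty$ along a subsequence. Fix a large $R$, and let $z_{t_1}^-=R$. Until $t_2=t_1+\delta^{-3/2}$, the effective LR is comparable to $\delta/\sqrt R$, with constants independent of $R$.

By (12), $L(u_{t_1})\le L_0/2$ with probability at least $1-\epsilon-o(1)$. Starting Lemma A.1 on this event gives $f(t_2)\le C\delta/\sqrt R+o(\delta)$. Hence
$$\Pr\big(L(u_{t_2})\le\delta R^{-1/4}\big)\ge1-\epsilon-CR^{-1/4}-o(1).$$
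By (12), the limiting probability of this event under $\pi$ tends to zero as $R\to\infty$. Equilibration at $t_2$ then forces $1-\epsilon\le\epsilon$, a contradiction.

(2) Suppose $z_T\ge Rs$ along a subsequence, for a fixed $R>1$. Let $z_{t_1}=Rs$ and $t_2=t_1+1/h_*$, where $h_*=\delta/\sqrt s$. The limit (12) holds at both times, and between them $h=(R^{-1/2}+o(1))h_*$. By Lemma A.4, the limiting conditional covariance of $Y$ at $t_2$ is
$$C_*(P,s)-\frac{1-R^{-1/2}}{\sqrt s}\int_0^{R^{-1/2}}e^{-xH_P}\Sigma_P^\perp e^{-xH_P}dx.$$
This differs from $C_*(P,s)$, contradicting (12). ∎

**Proof of the lower bound in Theorem 5.1.** Suppose the loss is equilibrated at times $T=o(\Lambda^{-2}\lambda_e^{-1}+\delta^{-1})$ along a sequence. Lemma C.1 gives $T\ge c/\delta$. So eventually $\Lambda$ is finite, and $\Lambda^2\lambda_eT\to0$. By Lemma 4.1,
$$1/z_T^-\le1/z_0+\Lambda^2\lambda_eT/s_-\to0.$$
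This contradicts Lemma C.2(1). ∎

**Proof of Theorem 5.2(1).** Otherwise there are a constant $c>0$ and a sequence with $\epsilon,\lambda_e\to0$ that equilibrates at times $T\le(1-c)T_*$. Fix a large $M$ and take $t'$ from Lemma C.1. We bound $T-t'$ and $t'$ separately.

*The final window.* Put $x(r)=\int_r^Th$. By Lemma C.1, $y_{t'}/\sqrt\delta$ is tight. By Lemma A.4, $p_T-p_{t'}\to0$ in probability. Also, given $\mathcal F_{t'}$, the vector $y_T/\sqrt\delta$ is asymptotically Gaussian with covariance $\tilde C(p_{t'})$, where
$$\tilde C(p)=\delta^{-1}\int_{t'}^Th^2e^{-xH_p}\Sigma_p^\perp e^{-xH_p}\,dr.$$
These functions are uniformly bounded and Lipschitz. Pass to a subsequence on which they converge uniformly to some $\tilde C_\infty$.

For continuous $g\ge0$ on $\Gamma$ and $a\in\mathbb R^d$, consider $\mathbb E[g(p_T)e^{i\langle a,y_T\rangle/\sqrt\delta}]$. Compute its limit by (12), and bound its modulus by conditioning on $\mathcal F_{t'}$. This gives
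$$\int g\,e^{-a^\top C_*a/2}\,d\nu\le\int g\,e^{-a^\top\tilde C_\infty a/2}\,d\nu.$$
By full support and continuity, $\tilde C_\infty\preceq C_*$ everywhere on $\Gamma$. Testing on an eigenvector with eigenvalue $\mu$ yields
$$\int_{t'}^Th^2e^{-2\mu x}dr\le(1+o(1))\frac{h_*}{2\mu}.$$
On the other hand, $\int_{t'}^The^{-\mu x}dr=(1-e^{-\mu M})/\mu$. By Cauchy–Schwarz,
$$T-t'\ge(1-o(1))(1-e^{-\mu M})^2\,\frac{2}{\mu h_*}.$$
Here $2/(\mu h_*)$ is the second term of $T_*$.

*Before the window.* If $\Lambda>\delta^{-3/4}$, the first term of $T_*$ is negligible. Otherwise (2) gives $\frac d{dt}z^{-1/2}\le\delta\beta h$, so $z^{-1/2}$ increases by at most $\delta\Lambda M=o(1)$ on $[t',T]$. Lemma C.2(2) then gives $1/z_{t'}\ge1/s-o(1)$. By Lemma 4.1,
$$t'\ge\frac{1-o(1)}{\Lambda^2\lambda_e}.$$
Adding the two bounds contradicts $T\le(1-c)T_*$ when $M$ is large. ∎

**Proof of the lower bound in Theorem 5.3.** We may assume $T\le T_{\max}/2$. Put $X=4\lambda_eT$. Let $q_j$ be the value of $z^-$ at the end of phase $j$, with $q_0=z_0$ and empty phases allowed. By Lemma C.2(1),
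$$q_{K-1}\le e^Xz_T^-\le Ce^X.$$
For $j<K$, the number $q_j$ is a convex combination of $q_{j-1}$ and $\alpha_js_-$, with weight at least $e^{-\alpha_jX}$ on the former. So either $q_{j-1}\le q_j$, or $\alpha_j\le q_j/s_-$. In both cases, with $D=1+X/s_-$,
$$q_{j-1}\le q_je^{Xq_j/s_-}\le e^{Dq_j}.$$
The numbers $\omega_j=2D\max(q_j,1)$ therefore satisfy $\omega_{j-1}\le2De^{\omega_j/2}\le e^{\omega_j}$. It follows that
$$\log^{(K)}z_0\le\log\omega_{K-1}\le X+\log(1+X/s_-)+O(1).$$
Hence $X\ge(1-o(1))\log^{(K)}(1/\lambda_e)$. ∎

**Proof of Proposition 5.4.** The constant run from $z_0=s$ is regular, so (12) and Lemma C.2 remain valid. If the claim fails, some sequence equilibrates with $\epsilon\to0$ and $\Lambda^2\lambda_eT\to0$. By (2),
$$\frac d{dt}\frac1z=-\frac{2sh^2}z+\frac{2\delta\beta h}{\sqrt z}\le-\frac{sh^2}{z}+\frac{\delta^2\Lambda^2}{s}.$$
Hence
$$\frac1{z_T}\le\frac1s\exp\Big(-s\int_0^Th^2\Big)+o(1).$$
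Lemma C.2(2) now forces $\int_0^Th^2\to0$. By Lemma A.1, the run stays in $\mathcal D$ with probability tending to one. Applying (4) to $\Phi$ gives $p_T\to\Phi(u_0)$ in probability. But by (12) and Lemma A.2, the limit law of $p_T$ has full support on $\Gamma$, which is not a single point. ∎
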